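# On the Convergence of an Adaptive Riemannian Gradient Method With Stepsize Resets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether the iterates of the flexible adaptive gradient method of Grapiglia and Stella converge. The method enlarges its stepsize, up to a cap $1/b_{\min}$, after the gradient norm has dropped by a fixed factor. We consider $C^2$ objectives and runs that never hit a critical point exactly. We prove that convergence of the iterates forces convergence of the stepsizes, however the enlargements are chosen. For the rule used in the original implementation, the Hessian at the limit must then have an eigenvalue in $[0,2b_{\min}]$. With analytic data, generic parameters and almost every starting point, its norm must be below $3b_{\min}$. In particular, the gradient norms of such runs fail to tend to zero on both families of problems on which the method was tested. Under the assumptions of the known complexity bound, the mean of the first $K$ squared gradient norms is still $\mathcal O(K^{-1/2})$, and this rate is sharp.

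**Keywords:** Riemannian Optimization; Adaptive Stepsizes; Convergence of Iterates

## 1 Introduction

Given a smooth function $f$ on a complete Riemannian manifold, the gradient method generates the points

$$x_{k+1}=\exp_{x_k}\left(-\operatorname{grad} f(x_k)/b_k\right),\quad k\ge0.$$

Write $G_k=\|\operatorname{grad} f(x_k)\|$. The method WNGrad [15] chooses the inverse stepsizes $b_k$ without evaluating $f$, through the rule

$$b_{k+1}=b_k+G_{k+1}^2/b_k.$$

Its stepsizes can only shrink. To remove this restriction, Grapiglia and Stella [7] introduced a *flexible version*. Once the gradient norm has stayed below a fraction $\alpha$ of a reference value for $\hat c$ iterations, $b_k$ is *reset* to a number in $[b_{\min},b_k]$. They proved that $\liminf G_k=0$ when $f$ is bounded below and has a Lipschitz gradient. Under two further assumptions, they bounded by $\mathcal O(|\log\epsilon|\epsilon^{-2})$ the first index with $G_k\le\epsilon$.

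These results do not say what happens after that index. For monotone stepsizes much more is known. The iterates of AdaGrad converge on smooth convex problems that have a minimizer [4, 14], and Riemannian AdaGrad-Norm has complexity bounds under convexity and under the Polyak–Łojasiewicz condition [3]. It is therefore natural to ask: *does the flexible version converge, and to which points?*

We answer this question for runs that never hit a critical point exactly.

1. If $f$ is $C^2$ and $x_k\to z$, then $b_k$ converges, whatever the reset rule. Either the resets have finite total size, or the stepsize tends to $2/\lambda$ for an eigenvalue $\lambda$ of $\operatorname{Hess} f(z)$ (Theorem 3.3).
2. For the reset rule implemented in [7], $\operatorname{Hess} f(z)$ must have an eigenvalue in $[0,2b_{\min}]$. Every other critical point has a fixed neighborhood outside which each run has infinitely many iterates (Corollary 3.4 and Theorem 3.5).
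3. For that rule, analytic data, generic parameters and almost every $x_0$, a limit satisfies $\|\operatorname{Hess} f(z)\|<3b_{\min}$. Barring an explicit resonance with $\alpha$, its whole spectrum lies in $[0,2b_{\min}]$ (Theorem 3.9). Conversely, minimizers with spectrum in $(0,2b_{\min})$ attract all nearby starting points.
4. For that rule, under the assumptions of the complexity bound in [7], we have $\frac1K\sum_{k<K}G_k^2=\mathcal O(K^{-1/2})$ (Theorem 3.11). A quadratic attains this rate.

The experiments in [7] use $b_{\min}=10^{-4}$, so the conditions in items 2 and 3 are severe. There is no conflict with those experiments, which stop at the first small gradient.

Two lines of work are closest to ours. First, Adam is known to have limit cycles on quadratics [5]. Its accumulator decays at every iteration, so vanishing gradients empty it. Here resets may be arbitrarily far apart, and small gradients could still add up between them. Our main lemma rules this out for $C^2$ functions, while Section 4.3 shows that it can happen when the gradient is merely Lipschitz.

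Second, gradient methods are known to avoid unstable critical points from almost every start, for constant stepsizes [1, 9], prescribed schedules [11], and a line search whose stepsize becomes constant [10]. We borrow the outline of those proofs. The new difficulty is that the reset times depend on the trajectory and range over an uncountable set of patterns.

Section 2 collects the notation and basic estimates. Section 3 states the algorithm and proves the main results, and Section 4 contains applications and examples.

## 2 Notation and Key Estimates

Throughout, $M$ is a connected complete Riemannian manifold of finite dimension $n$, and null sets refer to the Riemannian volume. Fix $b_{\min}>0$. For $x\in M$ and $b>0$, we write

$$G(x)=\|\operatorname{grad} f(x)\|,\qquad x^+=\exp_x(-\operatorname{grad} f(x)/b).$$

**Lemma 2.1.** *Suppose that $\operatorname{grad} f$ is $L$-Lipschitz along the geodesic defining $x^+$, as is the case if $\|\operatorname{Hess} f\|\le L$ on it. Then*

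$$f(x^+)\le f(x)-\Big(1-\frac{L}{2b}\Big)\frac{G(x)^2}{b},\qquad G(x^+)\le\Big(1+\frac Lb\Big)G(x).\tag{1}$$

*Proof.* The first inequality is the descent lemma [2, Lemma 2.1]. The second holds because parallel transport is an isometry and the geodesic has length $G(x)/b$. □

Now let $f$ be $C^2$ and let $z$ be a critical point. Choose a smooth orthonormal frame near $z$ in which $\operatorname{Hess} f(z)$ has the matrix $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $g(x)\in\mathbb R^n$ be the coordinate vector of $\operatorname{grad} f(x)$ in this frame.

**Lemma 2.2.** *As $x\to z$, uniformly in $b\ge b_{\min}$,*

$$g(x^+)=(I-H/b)\,g(x)+o(G(x)),\tag{2}$$

$$f(x^+)=f(x)-\frac1b\sum_{j=1}^n\Big(1-\frac{\lambda_j}{2b}\Big)g_j(x)^2+o(G(x)^2).\tag{3}$$

*Proof.* The geodesic $\gamma:[0,1]\to M$ from $x$ to $x^+$ shrinks to $z$, and its velocity has coordinates $-g(x)/b+\mathcal O(G(x)^2)$. The map $g$ is $C^1$. Its differential at $z$ is $H$, because the gradient vanishes there. Integrating $(g\circ\gamma)'$ gives (2). Taylor's formula with $(f\circ\gamma)''=\langle\operatorname{Hess} f\,\dot\gamma,\dot\gamma\rangle$ gives (3). □

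We also need a classical fact of Poincaré–Perron type (cf. [12]), and include a proof of the form used here.

**Lemma 2.3.** *Let $A$ be a symmetric matrix, and let $v_k\neq0$ satisfy $v_{k+1}=Av_k+o(\|v_k\|)$. Then $\|v_{k+1}\|/\|v_k\|$ converges to the modulus of an eigenvalue of $A$.*

*Proof.* Let $\rho_1>\dots>\rho_s$ be the distinct moduli. Fix $j<s$. Let $p_k$ be the norm of the component of $v_k$ belonging to the moduli $\rho_1,\dots,\rho_j$, and let $q_k$ be the norm of the remaining component. Then

$$p_{k+1}\ge\rho_jp_k-o(\|v_k\|),\qquad q_{k+1}\le\rho_{j+1}q_k+o(\|v_k\|).$$

Suppose that $p_k/\|v_k\|\not\to0$. Then, for some $R>0$, the ratio $w_k=q_k/p_k$ is at most $R$ infinitely often. Fix $\theta\in(\rho_{j+1}/\rho_j,1)$. For large $k$, the bound $w_k\le R$ implies $w_{k+1}\le\theta w_k+o(1)\le R$. The bound therefore persists, and $w_k\to0$.

Thus, for every $j$, the quotient $p_k/\|v_k\|$ tends to $0$ or to $1$. It follows that $v_k/\|v_k\|$ approaches the subspace belonging to a single modulus, which proves the claim. □

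## 3 Algorithm and Its Convergence Analysis

Our basic assumption is the following.

**A1.** The function $f:M\to\mathbb R$ is twice continuously differentiable.

The method of [7] can be written as follows.

**Algorithm 1.** Adaptive Riemannian gradient method with resets

**Step 0.** Choose $x_0\in M$, an integer $\hat c\ge1$, $b_0\ge b_{\min}>0$ and $\alpha\in[0,1)$. Put $\omega_0=G_0$, $c_0=0$ and $k=0$.

**Step 1.** Put $x_{k+1}=\exp_{x_k}(-\operatorname{grad} f(x_k)/b_k)$.

**Step 2.** Let $c=c_k+1$ if $G_{k+1}\le\alpha\omega_k$, and $c=0$ otherwise. Put

$$(b_{k+1},\omega_{k+1},c_{k+1})=\begin{cases}(\hat b_k,\;G_{k+1},\;0),&\text{if }c=\hat c\quad(\text{reset}),\\ (b_k+G_{k+1}^2/b_k,\;\omega_k,\;c),&\text{if }c<\hat c,\end{cases}$$

where $\hat b_k\in[b_{\min},b_k]$.

**Step 3.** Increase $k$ by one and return to Step 1.

We call a run *nonterminating* if $G_k>0$ for all $k$. Let $k_0=0$, and let $k_1<k_2<\cdots$ be the indices $k+1$ produced by resets. *Phase $i$* consists of the indices $k_i\le k<k_{i+1}$. If there are finitely many resets, the last phase is infinite. By Step 2,

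$$G_{k_{i+1}}\le\alpha G_{k_i},\qquad b_{k+1}-b_k\le G_{k+1}^2/b_k.\tag{4}$$

**Lemma 3.1.** *Suppose that A1 holds, and consider a nonterminating run with $\{x_k\}$ bounded. Then $\liminf b_k<\infty$ and $\liminf G_k=0$. If $\alpha>0$, there are infinitely many resets.*

*Proof.* The geodesics used in Step 1 lie in a compact set, so (1) holds with some $L$. If $b_k\to\infty$, then (1) and (4) give, for large $k$,

$$b_{k+1}-b_k\le4G_k^2/b_k\le8\,(f(x_k)-f(x_{k+1})).$$

Since $\{f(x_k)\}$ is bounded, so is $\{b_k\}$, a contradiction.

If there are infinitely many resets, (4) gives $G_{k_i}\to0$. Otherwise $\{b_k\}$ is eventually increasing, hence bounded, and its update rule gives $G_k\to0$. When $\alpha>0$, this would trigger one more reset. □

The next lemma is the key to the analysis. Near a critical point, $b_k$ cannot climb across an interval that avoids the stability thresholds $\lambda_j/2$. The proof adds to $f$ a correction that reverses the sign of the unstable terms in (3).

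**Lemma 3.2.** *Suppose that A1 holds and that $z$ is a critical point. Let $J=[\beta_1,\beta_2]$, with $b_{\min}\le\beta_1<\beta_2$, contain none of the numbers $\lambda_j/2$. Define, near $z$,*

$$V(x)=f(x)-\sum_{j:\ \lambda_j>2\beta_2}\frac{g_j(x)^2}{\lambda_j}.$$

*There are $\kappa>0$ and a neighborhood $U$ of $z$ such that every run has the following properties.*

*(a) If $x_k\in U$ and $b_k\in J$, then $V(x_k)-V(x_{k+1})\ge\kappa G_k^2$.*

*(b) If $x_p,\dots,x_q\in U$ and $b_p\le\beta_1$, then $b_q<\beta_2$.*

*Proof.* For $\lambda\neq0$,

$$\frac{(1-\lambda/b)^2-1}{\lambda}=-\frac2b\Big(1-\frac{\lambda}{2b}\Big).$$

For $b\in J$, the number $1-\lambda_j/(2b)$ is negative exactly when $\lambda_j>2\beta_2$. Hence Lemma 2.2 gives

$$V(x^+)-V(x)=-\frac1b\sum_{j=1}^n\Big|1-\frac{\lambda_j}{2b}\Big|\,g_j(x)^2+o(G(x)^2).$$

The coefficients are bounded away from zero on $J$, which proves (a).

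Suppose that (b) fails. Passing to a subinterval of indices, we may assume that $b_p\le\beta_1$, $b_q\ge\beta_2$, and $b_k\in J$ for $p<k<q$. By (4) and (a),

$$b_{\min}(\beta_2-\beta_1)\le\sum_{k=p+1}^qG_k^2\le\frac{V(x_{p+1})-V(x_q)}{\kappa}+G_q^2.$$

The functions $V$ and $G$ are continuous, and $G(z)=0$. Shrinking $U$ while keeping $\kappa$ makes this inequality impossible. □

**Theorem 3.3.** *Suppose that A1 holds. Consider a nonterminating run, with any choice of the numbers $\hat b_k$, such that $x_k\to z$. Then $z$ is a critical point, and:*

*(a) $b_k$ converges to a finite limit $b_*$;*

*(b) $G_{k+1}/G_k\to|1-\lambda/b_*|$ for some eigenvalue $\lambda\in[0,2b_*]$ of $\operatorname{Hess} f(z)$;*

*(c) either $2b_*$ is an eigenvalue of $\operatorname{Hess} f(z)$, or*

$$\sum_kG_k^2<\infty\quad\text{and}\quad\sum_{i\ge1}(b_{k_i-1}-b_{k_i})<\infty.$$

*Proof.* By Lemma 3.1, $z$ is critical and $\liminf b_k<\infty$. We argue by upcrossings, as in Doob's proof of martingale convergence. If $\liminf b_k<\limsup b_k$, choose an interval $J$ strictly between these values that avoids the numbers $\lambda_j/2$. Then $b_k$ crosses $J$ upwards at arbitrarily late times, contradicting Lemma 3.2(b). This proves (a).

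By (a) and (2), Lemma 2.3 applies with $v_k=g(x_k)$ and $A=I-H/b_*$. The limiting ratio is at most $1$, since $G_k\to0$. This proves (b).

If $2b_*$ is not an eigenvalue, some interval $J$ as in Lemma 3.2 contains $b_k$ for all large $k$. Part (a) of that lemma gives $\sum G_k^2<\infty$. By (4), the increases of $b_k$ have a finite sum. Since $b_k\ge b_{\min}$, so do the decreases. □

We now turn to the rule implemented in [7, eq. (50)], where $\sigma=3\hat c$.

**A2.** We have $\alpha\in(0,1)$ and $\hat b_k=\min\{b_{\max},\max\{b_{\min},b_k/\sigma\}\}$, with $\sigma>1$ and $b_{\max}\ge b_{\min}$.

**Corollary 3.4.** *Suppose that A1 and A2 hold and that a nonterminating run converges to $z$. Then $b_k\to b_{\min}$, we have $b_{k_i}=b_{\min}$ for all large $i$, and $\operatorname{Hess} f(z)$ has an eigenvalue in $[0,2b_{\min}]$.*

*Proof.* By Lemma 3.1 there are infinitely many resets. Taking limits in A2 gives $b_*\le\max\{b_{\min},b_*/\sigma\}$, so $b_*=b_{\min}$. The other claims follow from A2 and Theorem 3.3(b). □

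At the remaining critical points, convergence fails in a uniform way.

**Theorem 3.5.** *Suppose that A1 and A2 hold. Let $z$ be a critical point whose Hessian has no eigenvalue in $[0,2b_{\min}]$. There are a neighborhood $U$ of $z$ and an integer $m$, independent of $x_0$, $b_0$, $\alpha$ and $\hat c$, such that in every nonterminating run:*

*(a) any $m$ consecutive finite phases after phase $0$ contain an iterate outside $U$;*

*(b) infinitely many iterates lie outside $U$.*

*Proof.* Choose $\tau\in(1,\sigma)$ such that no eigenvalue lies in $[0,2\tau b_{\min}]$. By (2), there is a bounded neighborhood $U$ of $z$ such that

$$x_k\in U,\quad b_k\le\tau b_{\min}\quad\Longrightarrow\quad G_{k+1}\ge G_k.\tag{5}$$

Choose finitely many intervals $J$ as in Lemma 3.2 so that each interval $[\beta,\tau\beta]$ with $\beta\in[b_{\min},b_{\max}]$ contains one of them. Shrink $U$ so that the lemma applies to all of them. If a finite phase $j\ge1$ stays in $U$, then $b_k<\tau b_{k_j}$ throughout it. Consequently,

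$$b_{k_{j+1}}\le\max\{b_{\min},(\tau/\sigma)b_{k_j}\}.$$

Take $m\ge1$ with $(\tau/\sigma)^{m-1}b_{\max}\le b_{\min}$. If $m$ consecutive finite phases after phase $0$ stay in $U$, the last one starts with $b_{\min}$. Then (5) applies throughout that phase, contradicting the first inequality in (4). This proves (a).

A run that eventually stays in $U$ has infinitely many resets by Lemma 3.1, so (b) follows from (a). □

**Corollary 3.6.** *Suppose that A1 and A2 hold and that $\operatorname{Hess} f\succeq\mu I$ on $M$, with $\mu>2b_{\min}$. There is $\gamma>0$, depending only on $f$, $b_{\min}$, $b_{\max}$ and $\sigma$, such that every nonterminating run satisfies*

$$\limsup_{k\to\infty}G_k\ge\gamma.$$

*Proof.* The function has a minimizer $z$, and $G(x)\ge\mu\,d(x,z)$. Apply Theorem 3.5(b). □

Corollary 3.4 covers every starting point, but it constrains only one eigenvalue. To constrain all of them, we discard a null set of starting points and use the following assumption.

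**A3.** The manifold, its metric and $f$ are real analytic, and $f$ is not constant. The parameters do not depend on $x_0$. For some critical point $\bar z$, none of the numbers $b_0\sigma^{-j}$, $b_{\min}\sigma^{-j}$, $b_{\max}\sigma^{-j}$ ($j=0,1,\dots$) is an eigenvalue of $\operatorname{Hess} f(\bar z)$.

Given $\sigma$ and $\bar z$, the last condition excludes only countably many values of $b_0$, $b_{\min}$ and $b_{\max}$.

**Lemma 3.7.** *Suppose that A2 and A3 hold, and let $W\subset M$ be a null set. Then, for almost every $x_0$, no iterate lies in $W$.*

*Proof.* Each iteration applies one of four analytic maps $(x,b)\mapsto(x^+,b^+)$ of $M\times(0,\infty)$, with

$$b^+\in\{\,b+G(x^+)^2/b,\ \ b/\sigma,\ \ b_{\min},\ \ b_{\max}\,\}.$$

Fix a finite composition of these maps, and let $F(x)$ be the first component of its value at $(x,b_0)$. Then $F:M\to M$ is analytic and fixes $\bar z$.

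At a critical point, $\partial x^+/\partial b=0$. Hence $dF_{\bar z}$ is a product of operators $I-\operatorname{Hess} f(\bar z)/\beta$, with $\beta$ among the numbers listed in A3, and it is invertible. By analyticity and connectedness, $F$ is a local diffeomorphism outside a null set. Therefore $F^{-1}(W)$ is null. There are countably many compositions, so the claim follows. □

For a critical point $z$, put

$$\rho(z)=\|I-\operatorname{Hess} f(z)/b_{\min}\|.$$

The next lemma combines the cone argument of stable manifold theory with a sum over the possible reset patterns.

**Lemma 3.8.** *Suppose that A1 holds. Let $z$ be a critical point with $\rho(z)>1$, and let $S$ be a set of positive integers such that*

$$\sum_{\ell\in S}\rho(z)^{-\ell}<1.\tag{6}$$

*There are an open neighborhood $\mathcal U$ of $(z,b_{\min})$ and a null set $W\subset M$ with the following property. If a run satisfies $(x_k,b_k)\in\mathcal U$ for all $k\ge k_i$, and $b_{k_j}=b_{\min}$ and $k_{j+1}-k_j\in S$ for all $j\ge i$, then $x_{k_i}\in W$.*

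*Proof.* Use normal coordinates at $z$, and write $\rho=\rho(z)$ and $A=I-H/b_{\min}$. From index $k_i$ on, such a run applies only the $C^1$ maps

$$\Phi_0(x,b)=(x^+,\,b+G(x^+)^2/b),\qquad\Phi_1(x,b)=(x^+,\,b_{\min}).$$

Both fix $(z,b_{\min})$, where their differentials are $\operatorname{diag}(A,1)$ and $\operatorname{diag}(A,0)$.

Let $E\subset\mathbb R^n\times\{0\}$ be spanned by the eigenvectors of $A$ with eigenvalues of modulus $\rho$. On its orthogonal complement in $\mathbb R^{n+1}$, both differentials have norm at most some $\rho'\in[1,\rho)$. Choose $\eta>0$ so small that $\theta=\rho-2\eta$ satisfies

$$\theta\ge\rho'+2\eta,\qquad\sum_{\ell\in S}\theta^{-\ell}<1.$$

Let $\mathcal U$ be a ball on which each map differs from its linearization by an $\eta$-Lipschitz map.

Suppose that the difference $v$ of two points of $\mathcal U$ satisfies $\|v_{E^\perp}\|\le\|v_E\|$. The difference $v'$ of their images under either map then satisfies

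$$\|v'_E\|\ge\theta\|v_E\|\ge\|v'_{E^\perp}\|.\tag{7}$$

For $\ell_1,\dots,\ell_r\in S$, start at $(x,b_{\min})$ and apply the blocks $\Phi_1\circ\Phi_0^{\ell_j-1}$ in turn. Let $W(\ell_1,\dots,\ell_r)$ be the open set of those $x$ for which all the states visited lie in $\mathcal U$. Define the Borel set

$$W=\bigcap_{r\ge1}\ \bigcup_{\ell_1,\dots,\ell_r\in S}W(\ell_1,\dots,\ell_r).$$

It contains $x_{k_i}$ for every run as in the statement.

By (7), the intersection of $W(\ell_1,\dots,\ell_r)$ with a translate of $E$ has diameter at most $\theta^{-(\ell_1+\dots+\ell_r)}\operatorname{diam}\mathcal U$. Since $\dim E\ge1$, the measure of $W$ within that translate is at most

$$C\sum_{\ell_1,\dots,\ell_r\in S}\theta^{-(\ell_1+\dots+\ell_r)}=C\Big(\sum_{\ell\in S}\theta^{-\ell}\Big)^r,$$

with $C$ independent of $r$. Letting $r\to\infty$ and applying Fubini's theorem shows that $W$ is null. □

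**Theorem 3.9.** *Suppose that A2 and A3 hold. For almost every $x_0$, the run is nonterminating and, if it converges to a point $z$, then*

$$\rho(z)<2^{1/\hat c},\quad\text{and hence}\quad\|\operatorname{Hess} f(z)\|<3b_{\min}.\tag{8}$$

*Moreover,*

$$0\preceq\operatorname{Hess} f(z)\preceq2b_{\min}I,\tag{9}$$

*unless $\alpha=|1-\lambda/b_{\min}|^j$ for an eigenvalue $\lambda$ of $\operatorname{Hess} f(z)$ and an integer $j\ge1$.*

*Proof.* For each finite or infinite interval $S$ of positive integers, let $Z_S$ be the set of critical points satisfying $\rho(z)>1$ and (6). Countably many of the neighborhoods from Lemma 3.8 cover $Z_S\times\{b_{\min}\}$. Let $W$ be the union of the corresponding null sets, over all $S$, together with the critical set of $f$. The latter is null by A3. By Lemma 3.7, almost every run avoids $W$, and in particular is nonterminating.

Suppose that such a run converges to a point $z$ with $\rho(z)>1$. By Corollary 3.4 and Lemma 3.8, there is no interval $S$ satisfying (6) that contains all but finitely many of the phase lengths $\ell_i=k_{i+1}-k_i$. By Theorem 3.3(b),

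$$G_{k+1}/G_k\to r=|1-\lambda/b_{\min}|\le1$$

for some eigenvalue $\lambda$.

**Case I:** $r=1$. By (4), $\ell_i\to\infty$. The interval $S=\{m,m+1,\dots\}$ satisfies (6) for large $m$, a contradiction.

**Case II:** $r<1$. Then $G_k$ is eventually decreasing. For large $i$, we therefore have $\ell_i=j_i+\hat c-1$, where $j_i$ is the least $j\ge1$ with $G_{k_i+j}\le\alpha G_{k_i}$. Let $j_*$ be the least $j\geq 1$ with $r^j\le\alpha$, and put $m=j_*+\hat c-1\ge\hat c$.

If $r^{j_*}<\alpha$, then eventually $\ell_i=m$. The set $S=\{m\}$ satisfies (6), a contradiction. Hence $r^{j_*}=\alpha$, and eventually $\ell_i\in\{m,m+1\}$. This set must violate (6), which forces $\rho(z)<2^{1/\hat c}$.

Thus $\rho(z)>1$ implies both the resonance and (8). If $\rho(z)\le1$, then (8) and (9) hold directly. □

When $f$ has countably many critical points, the resonance concerns only countably many values of $\alpha$. The interval in (9) is exact up to its endpoints, as the next result shows.

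**Proposition 3.10.** *Suppose that A1 holds, and let $z$ be a critical point with $0\prec\operatorname{Hess} f(z)\prec2b_{\min}I$. Then every run started close enough to $z$ converges to $z$.*

*Proof.* Choose a closed ball $B$ around $z$ on which $\|\operatorname{Hess} f\|\le2b_{\min}$, and in which $z$ is the only critical point and the only minimizer. For small $\delta>0$, every step from

$$N=\{x\in B:f(x)\le f(z)+\delta\}$$

follows a geodesic contained in $B$. By (1) it does not increase $f$, so $N$ is invariant. A run started in $N$ either hits $z$ or, by Lemma 3.1, has a subsequence tending to $z$. Monotonicity gives $f(x_k)\to f(z)$, and hence $x_k\to z$. □

Finally, we show that large gradients become rare. The following assumption is implied by assumptions A1–A3 of [7].

**A4.** The gradient of $f$ is $L$-Lipschitz with $L>0$, we have $f\ge f_{low}$ on $M$, and $f\le\bar f<\infty$ on $\{x:G(x)\le G_0\}$.

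**Theorem 3.11.** *Suppose that A2 and A4 hold. There is a constant $C$ such that*

$$\frac1K\sum_{k=0}^{K-1}G_k^2\le\frac{C}{\sqrt K}\quad\text{for all }K\ge1.$$

*Proof.* Put $a_k=G_k^2/b_k$ and $\Lambda=1+L/b_{\min}$. Within a phase, $b_k$ is nondecreasing, and $a_k\le b_k-b_{k-1}$ except at the first index. So the sum of $a_k$ over the indices of a phase with $b_k<L$ is at most $G_0^2/b_{\min}+L$. Summing (1), we find that the sum of $a_k$ over a whole phase is at most

$$C_1=2(\bar f-f_{low})+\frac{L}{b_{\min}}\Big(\frac{G_0^2}{b_{\min}}+L\Big).$$

By (1) and (4), $b_{k+1}-b_k\le\Lambda^2a_k$. Hence $b_k\le B=\max\{b_0,b_{\max}\}+\Lambda^2C_1$ for all $k$, and each phase contributes at most $BC_1$ to $\sum G_k^2$.

Let $\ell_i$ be the number of indices $k<K$ in phase $i$, and define $\nu>0$ by $\Lambda^{2\nu}=1/\alpha$. If $\ell_i\le\nu i$, then by (1) and (4) these indices contribute at most

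$$\ell_i\Lambda^{2\ell_i}\alpha^{2i}G_0^2\le\nu i\,\alpha^iG_0^2,$$

which is summable in $i$. If $r$ phases have $\ell_i>\nu i$, then $\nu r(r-1)/2\le K$. These phases therefore contribute at most $BC_1(1+\sqrt{2K/\nu})$. □

## 4 Examples

### 4.1 The Test Problems of Grapiglia and Stella

The experiments in [7] use rule A2 with $b_{\min}=10^{-4}$, on the manifold of $d\times d$ positive definite matrices with the affine-invariant metric.

Their second family is the Karcher mean objective, half the sum of the squared distances to $m$ given matrices. The manifold is a Hadamard manifold, so $\operatorname{Hess} f\succeq mI$ [8], and Corollary 3.6 applies.

Their first family is $f(X)=(\ln\det X)^2-\ln\det X$. With $y=2\ln\det X-1$, the gradient is $yX$, and $\exp_X(sX)=e^sX$. Therefore

$$y_{k+1}=(1-2d/b_k)y_k,\qquad G_k=\sqrt d\,|y_k|.$$

The sequences $\{G_k\}$ and $\{b_k\}$ are those of a run on $s\mapsto d\,s^2$ in $\mathbb R$, to which Corollary 3.6 applies.

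On both families, then, every run either hits a minimizer exactly or has $\limsup G_k>0$.

### 4.2 A Quadratic in One Variable

Let $f(x)=x^2$, and write $b_k=1+u_k$. If $|u_k|<1$, then $G_{k+1}=G_k(1-u_k)/(1+u_k)$. If in addition the step is not a reset, then

$$G_k^2-G_{k+1}^2=\psi(u_k)(u_{k+1}-u_k),\qquad\psi(u)=\frac{4u(1+u)}{(1-u)^2}.\tag{10}$$

The quantity $E_k=G_k^2+2u_k^2$ is nearly conserved. A similar device is used in [6] for gradient descent at the edge of stability.

**Lemma 4.1.** *There is $\bar\delta\in(0,1/6]$ with the following property. If a phase starts at an index $p$ with $|u_p|\le\delta$ and $G_p\le\delta\le\bar\delta$, then throughout that phase*

$$|u_k|\le2\delta,\qquad G_k\le2\delta,\qquad|E_k-E_p|\le\delta^2/2.$$

*Proof.* Suppose that the bounds hold up to $k$ and that $k+1$ is in the phase. For $p\le j\le k$, the increment $d_j=u_{j+1}-u_j$ is nonnegative and $\mathcal O(\delta^2)$. By (10),

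$$E_{j+1}-E_j=(4u_j-\psi(u_j)+2d_j)\,d_j=\mathcal O(\delta^2)\,d_j.$$

Since $\sum_{j=p}^k d_j\le3\delta+\mathcal O(\delta^2)$, we get $|E_{k+1}-E_p|=\mathcal O(\delta^3)\le\delta^2/2$ for small $\bar\delta$. Then $E_{k+1}\le4\delta^2$, which gives the other two bounds. □

The next result shows that Theorem 3.11 is sharp, and that resets can destroy linear convergence even for the best iterate.

**Proposition 4.2.** *Suppose that A2 holds with $b_0=b_{\min}=1-\delta$ and $0<G_0\le\delta$, where $\delta$ is small enough in terms of $\sigma$. Then $\sum_{k<K}G_k^2=\Theta(\sqrt K)$, and the first index with $G_k\le\epsilon$ is $\Theta(|\log\epsilon|^2)$. With $\alpha=0$ and the same data, that index is $\mathcal O(|\log\epsilon|)$.*

*Proof.* Take $\delta\le\bar\delta$ with $(1+2\delta)/\sigma\le1-\delta$. By Lemma 4.1 and induction, every phase starts with $u=-\delta$, and at all times $E_k\ge3\delta^2/2$ and $G_{k+1}/G_k\in[1/2,2]$. All phases are finite by Lemma 3.1.

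If $k_i<k\le k_{i+1}$, one of the $\hat c$ preceding indices equals $k_i$ or fails the test in Step 2. Hence

$$G_k\ge\alpha2^{-\hat c}G_{k_i}.\tag{11}$$

Together with (4), this gives $\log(1/G_{k_i})=\Theta(i)$.

The gradient norm cannot decrease while $u_k\le0$, so each phase has a first index with $u_k>0$. There $u_k=\mathcal O(\delta^2)$, so $G_k\ge\delta$ for small $\delta$. Thus phase $i$ contributes at least $\delta^2$ to $\sum G_k^2$, and its length is at least $\log_2(\delta/G_{k_i})$.

For the upper bound, an index with $|u_k|<\delta/2$ has $G_k\ge\delta$, and hence $u_k-u_{k-1}\ge\delta^2/2$. A phase has $\mathcal O(1/\delta)$ such indices. Before them, $G_k$ is multiplied by at least $1+\delta$ at each step, and after them it is divided by at least $1+\delta$. By (11) and $G_k\le2\delta$, phase $i$ has length $\mathcal O(i)$.

Therefore $k_i=\Theta(i^2)$, and the first two claims follow from (4), (11) and Theorem 3.11. For $\alpha=0$ there is a single phase. By the same argument it eventually has $u_k\ge\delta/2$, so $G_k$ decays linearly. □

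The first alternative in Theorem 3.3(c) can also occur with resets of infinite total size.

**Proposition 4.3.** *Let $\alpha\in(0,1)$, $b_0=1$, $b_{\min}=1/2$ and $0<G_0\le\delta\le\min\{\bar\delta,1-\alpha\}$. Let the $i$-th reset use $\hat b_k=\max\{b_{\min},b_k-\delta/i\}$. Then $x_k\to0$, the resets have infinite total size, and $1/b_k\to2/f''(0)$.*

*Proof.* The gradient norm cannot decrease while $b_k\le1$. So every reset is applied to some $b_k>1$ and has size exactly $\delta/i$. Put $\delta_0=\delta$ and $\delta_i=\delta\max\{1/i,\alpha^i\}$. Then $u_{k_i}\ge-\delta_i$ and $G_{k_i}\le\delta_i$.

If $u_{k_i}\le\delta_i$, Lemma 4.1 gives $G_k\le2\delta_i$ and $u_k\le2\delta$ in phase $i$. Otherwise $G_k$ decreases in that phase. Since $\psi(u)\ge4u$ on $(0,1)$, identity (10) then shows that $u_k$ rises by at most $G_{k_i}/4$. By induction,

$$u_k\le2\delta+\frac{\delta}{4(1-\alpha)}<1,$$

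so the run is nonterminating. It has infinitely many resets by Lemma 3.1, and hence $G_k\to0$. As $\sum\delta/i=\infty$, Theorem 3.3(c) gives $2b_*=f''(0)$. □

### 4.3 A Lipschitz Gradient Is Not Enough

Define $f:\mathbb R\to\mathbb R$ by $f'(x)=x\,q(x)$, where $q(x)=3+\frac12\sin\log|x|$. Then $9/4<f''<15/4$ away from $0$, so $f$ is strongly convex with a Lipschitz gradient. Use A2 with

$$b_{\min}=1,\qquad b_0=b_{\max}=5/4,\qquad\sigma=7/5,\qquad\alpha=10^{-3},$$

and take $x_0\ne0$ small. For $b\le9/4$, the map $T_b(s)=f'(s)/b-s$ is positive and increasing on $(0,\infty)$. Moreover $|x_{k+1}|=T_{b_k}(|x_k|)$ whenever $b_k\le 9/4$.

Consider a phase starting at $p$ with $b_p=5/4$ and $|x_p|\le|x_0|$. Choose $s_-\le|x_p|\le s_+$, each within a factor $e^{2\pi}$ of $|x_p|$, with $q(s_-)=7/2$ and $q(s_+)=5/2$.

We have $T_b(s_+)\le s_+$ for $b\ge5/4$, and $T_b(s)\le3s/4$ for $b\ge2$. Hence $|x_k|\le s_+$ and $b_k\le2+\mathcal O(s_+^2)\le9/4$ throughout the phase. The phase is finite, since otherwise the bound on $b_k$ would give $G_k\to0$ and trigger a reset.

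We also have $T_b(s_-)\ge s_-$ for $b\le7/4$, and $f'(s_-)\ge e^{-2\pi}G_p>\alpha G_p$. So the reset occurs only after $b_k$ exceeds $7/4$, and it returns $b_k$ to $5/4$.

By induction, the run is nonterminating and $x_k\to0$, while $b_k$ oscillates forever. Thus A1 cannot be replaced by a Lipschitz gradient in Theorem 3.3(a) or in Corollary 3.6.

## 5 Conclusions

We determined which points can be limits of the flexible adaptive Riemannian gradient method. For $C^2$ objectives, a nonterminating run can converge only if its stepsizes converge. Under the rule implemented in [7], they must tend to $1/b_{\min}$. For analytic data and generic parameters, almost every convergent run then has a limit with Hessian norm below $3b_{\min}$, and with spectrum in $[0,2b_{\min}]$ if there is no resonance. On $C^2$ problems that are strongly convex with modulus above $2b_{\min}$, every nonterminating run returns infinitely often to gradients of a fixed size. In practice, this suggests returning the iterate with the smallest gradient rather than the last one.

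We do not know whether the resonant case in Theorem 3.9 can occur for a set of starting points of positive measure. It would also be interesting to carry the analysis over to the trust-region method of [13], which inspired the reset rule.
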